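# Optimal Approximate Canonicalization: Compact Groups, Changing Stabilizers, and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

When no continuous canonicalizer exists, every invariant $L$-Lipschitz map sends some inputs off their orbits. The least expected orbit error is known to be $\Theta(1/L)$ for free actions of finite groups, while continuous groups and changing stabilizers were left open. We determine the rate for every compact group of orthogonal transformations acting on a compact manifold, with no assumption on stabilizers. Either a Lipschitz exact canonicalizer exists, or the optimal error is $\Theta(L^{-\kappa})$. Here $\kappa$ is the largest codimension of a closed invariant set whose removal permits continuous canonicalization, and it is always an integer. For Gaussian clouds of more than $d\ge2$ points in $\mathbb R^d$, the rate is $L^{-2}$ under $SO(d)$ and $L^{-1}$ under $O(d)$. For free finite actions and continuous densities, we also prove that $L$ times the optimal error converges, and we identify the limit as a least weighted interface area.

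## 1 Introduction

A canonicalizer replaces each input by a fixed representative of its orbit. Topology often forces this map to jump, and smoothing a jump moves some outputs off their orbits. The question is how much error a given Lipschitz budget $L$ leaves.

The paper *Stable Approximate Canonicalization* (Anonymous; henceforth SAC) answers it for a nontrivial finite group acting freely on a compact connected manifold. Its Theorem 2 gives the rate $\Theta(1/L)$, and its Theorem 3 gives the leading constant for one example on a circle. Freeness and finiteness exclude the standard actions on point clouds. Rotation groups are infinite, collinear clouds have rotational stabilizers, and clouds with repeated points have permutation stabilizers.

We strengthen that theorem in three steps. First, we show that a sufficiently accurate invariant map can be rounded to a Lipschitz exact canonicalizer, even where orbits degenerate. Second, we use rounding to find the optimal rate for every compact group action on a compact manifold. Third, we find the leading constant for every free finite action with a continuous positive density.

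## 2 Related work

Dym et al. (2024) prove that continuous canonicalization is impossible for the standard point-cloud actions. Choi and Gong (2026) study continuous sections of quotients by isometries. Ellis (2013) bounds from below the singular sets that topology forces on data-analytic maps. SAC is the closest work, and the only one we know that gives the optimal orbit error as a function of $L$.

Several of our tools are classical. Obstructions on skeleta and homogeneous extension come from the theory of manifold-valued Sobolev maps (Bethuel, 1991; Hang and Lin, 2003). Topological defects of higher codimension also govern Ginzburg–Landau energies (Canevari and Orlandi, 2020). We use the random projection of Federer and Fleming (1960), the equivariant Morse functions of Mayer (1989), and Lipschitz truncation (Acerbi and Fusco, 1984). The argument for the sharp constant adapts the theory of multiphase transitions (Baldo, 1990; Cristoferi and Gravina, 2020). Its limit problem is a weighted form of the least-area fundamental domain problem (Choe, 1989).

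For free actions, this literature makes the exponent a natural guess. Our main contribution is Theorem 1 for arbitrary stabilizers. In that case the quotient map need not be a bundle, and nearest-point projection onto orbits need not be defined at any uniform distance.

## 3 From cuts to the exact rate

Let $G$ be a compact group of orthogonal maps of a Euclidean space $E$. Let $K\subset E$ be invariant and equivariantly bi-Lipschitz to a compact smooth $G$-manifold of dimension $n\ge1$, possibly with boundary. Every closed invariant $C^1$ submanifold qualifies, because its action is $C^1$-equivalent to a smooth one (Palais, 1970). Let $P$ have a density $p$ with respect to volume $\mathcal H^n$, bounded above and below by positive constants.

For $f:K\to E$ put $e_f(x)=d(f(x),Gx)$, and define

$$\eta_P(L)=\inf\{\mathbb E_P\,e_f(X):\ f(gx)=f(x),\ \operatorname{Lip}(f)\le L\}.$$

Lipschitz constants refer to ambient distance. On a connected manifold, using intrinsic distance changes only constants.

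A *canonicalizer* on an invariant set is an invariant map with $e_f=0$ there. A *cut* is a closed invariant set $\Sigma\subset K$ whose complement has a continuous canonicalizer. Set $\kappa=\infty$ if the empty set is a cut. Otherwise set

$$\kappa=n-\inf\{\dim_{\mathcal H}\Sigma:\ \Sigma\text{ is a cut}\}.$$

No regularity is required of a cut or of the canonicalizer near it.

**Theorem 1 (Compact-group population rate).** *If $\kappa=\infty$, then $K$ has a Lipschitz canonicalizer, so $\eta_P(L)=0$ for large $L$. Otherwise $\kappa\in\{1,\dots,n\}$, the infimum defining it is attained, and there are $\delta,a_1,a_2,L_0>0$ such that:*

1. *For $L\ge0$, every invariant $L$-Lipschitz map satisfies $P(e_f\ge\delta)\ge a_1(L+1)^{-\kappa}$.*
2. *For $L\ge L_0$, some invariant $L$-Lipschitz map $f:K\to\operatorname{conv}K$ satisfies $P(e_f>0)\le a_2L^{-\kappa}$.*

*In particular, $\eta_P(L)=\Theta(L^{-\kappa})$.*

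The step that handles changing stabilizers is the following.

**Proposition 1 (Rounding).** *Let $K$ be a closed smooth submanifold. There are $\delta>0$ and an equivariant Lipschitz map $\rho:K\to K$ with this property. If $A\subset K$ is compact and invariant, and a continuous invariant $f:K\to E$ has $e_f<\delta$ on $\rho^{-1}(A)$, then $A$ has a Lipschitz canonicalizer.*

To prove the theorem, we build $K$ from equivariant handles in order of index and find the first stage with no canonicalizer. If the error set were too small, it could be pushed off that stage, and rounding would give a contradiction. Conversely, a canonicalizer on the preceding stage can be coned across the remaining handles and truncated. Full proofs are in Appendix A.

Rounding also shows that on a manifold the uniform error floor of SAC needs no stability budget. SAC proves this for free finite actions.

**Corollary 1 (Budget-free error floor).** *If $\kappa<\infty$, there is $\delta>0$ such that every continuous $f:K\to E$ satisfies*

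$$\sup_x e_f(x)+\sup_{x,g}|f(gx)-f(x)|\ge\delta.$$

**Scope of the rate.** Theorem 1 excludes fractional exponents and logarithmic corrections. Its two probability bounds give the same rate for $\mathbb E\,e_f^{\,s}$ for every $s>0$. Allowing approximate invariance does not help. The group average of $f$ is invariant, is no less stable, and has error at most $e_f(x)+\int_G|f(gx)-f(x)|\,dg$.

## 4 The sharp constant for finite groups

Now let $G$ be finite and act freely on a closed connected $C^2$ submanifold $K$. For $a,b\in E$ define

$$\sigma_x(a,b)=\inf_\gamma\int_\gamma d(\cdot,Gx)\,ds,$$

where $\gamma$ runs over paths from $a$ to $b$. Chu et al. (2020) computed this metric between points of any finite set. For $a,b\in Gx$ their theorem reads

$$\sigma_x(a,b)=\frac14\min\Big\{\sum_i|a_i-a_{i-1}|^2:\ a=a_0,\dots,a_m=b,\ a_i\in Gx\Big\}.\tag{1}$$

A *selector* is an almost everywhere defined canonicalizer $C$ whose phases $A_g=\{x:C(x)=gx\}$ have finite perimeter. Write $J_C$ for its jump set and $C^\pm$ for its two traces there.

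**Theorem 2 (Sharp finite-group constant).** *If $p$ is continuous and positive, then for either ambient or intrinsic Lipschitz constants,*

$$\lim_{L\to\infty}L\,\eta_P(L)=\min_{C\text{ a selector}}\Lambda(C),\qquad \Lambda(C)=\int_{J_C}\sigma_x(C^+,C^-)\,p\,d\mathcal H^{n-1}.$$

For the antipodal action on the uniform sphere $S^n$, each phase has half the volume and $\sigma_x(x,-x)=1$. The spherical isoperimetric inequality then gives the limit $\mathcal H^{n-1}(S^{n-1})/\mathcal H^n(S^n)$. This is SAC's constant $1/\pi$ for $n=1$, and it is $2/\pi$ for unit quaternions.

## 5 Exponents of concrete actions

**Corollary 2 (Point clouds).** *Let $d\ge2$. The following rates hold for the uniform law on the unit sphere of $E$, and for the standard Gaussian law on $E$.*

| Action | Space $E$ | Optimal error |
|---|---|---|
| Column permutations | $\mathbb R^{d\times N}$, $N\ge2$ | $\Theta(L^{-1})$ |
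| $O(d)$ | $\mathbb R^{d\times N}$, $N>d$ | $\Theta(L^{-1})$ |
| $SO(d)$ | $\mathbb R^{d\times N}$, $N\ge d$ | $\Theta(L^{-2})$ |
| $SU(d)$ | $\mathbb C^{d\times N}$, $N\ge d$ | $\Theta(L^{-4})$ |

For clouds of at least four points in $\mathbb R^3$, error $\varepsilon$ therefore costs a budget of order $\varepsilon^{-1/2}$ under rotations. Including reflections raises the cost to order $\varepsilon^{-1}$.

**Proposition 2 (Possible exponents).**

1. *For a finite group on a closed connected manifold, $\kappa\in\{1,\infty\}$.*
2. *For $O(d)$ on unit-norm rank-one $d\times N$ matrices with $N>d\ge1$, $\kappa=d$.*
3. *Some action has a continuous canonicalizer on its open dense free part, yet has $\kappa=4$ and $\dim K/G=3$.*

Thus every positive integer occurs, and the nonfree orbits alone can determine the rate.

## 6 Limitations and open directions

Theorem 1 needs a manifold domain and two-sided density bounds. Its constants depend on the action and are not estimated here. We identify the leading constant only for free finite actions, and convergence of $L^\kappa\eta_P(L)$ in general remains open. The results concern orbit error and do not address training or downstream accuracy.

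## 7 Conclusion

On a compact manifold, the decay of the optimal orbit error is set by one integer, the codimension of the thinnest cut. This holds for all compact groups and all stabilizers. For free finite actions, the least weighted area of a selector's jump set gives the constant as well.

## A Core proofs

### A.1 Extension and changes of coordinates

**Extension.** An invariant $L$-Lipschitz map on an invariant subset extends to one on $K$: apply Kirszbraun's theorem and average over $G$. Tietze's theorem does the same for continuous maps on compact invariant sets. Projecting the values onto $\operatorname{conv}K$ increases neither the Lipschitz constant nor the error.

**Conjugation.** Let $\Theta:K\to K'$ be an equivariant bi-Lipschitz bijection, and let $\tilde\Theta$ be a Lipschitz extension to $E$. The operation $f\mapsto\tilde\Theta\circ f\circ\Theta^{-1}$ preserves invariance. It multiplies Lipschitz constants and pointwise errors by at most a constant. Since compact smooth $G$-manifolds embed equivariantly in orthogonal representations (Bredon, 1972, Chapter VI), we may assume $K$ is smooth in Theorem 1 and Corollary 1.

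If $K$ has boundary, the set $\{(x,\pm d(x,\partial K))\}\subset E\oplus\mathbb R$ is equivariantly bi-Lipschitz to its smooth double. A map $f$ on $K$ lifts to $(x,s)\mapsto(f(x),s)$ with the same error. Conversely, a map on the double can be restricted to one sheet and projected to $E$. Cuts transfer in the same way. We therefore take $K$ closed and smooth in A.2–A.4.

### A.2 Rounding across orbit types

We use the standard structure of smooth actions (Bredon, 1972). The orbit types divide $K$ into finitely many invariant submanifolds $S_1,\dots,S_m$, and each $S_i\to S_i/G$ is a smooth fibre bundle. They can be numbered so that every $F_i=S_1\cup\dots\cup S_i$ is closed. Put $F_0=\emptyset$ and $d(x,\emptyset)=\infty$.

For a compact invariant $Y\subset S_i$, there is $R>0$ for which the following hold.

- **Orbit projection.** If $y\in Y$ and $d(a,Gy)\le R$, then $Gy$ has a unique point $\nu(y,a)$ nearest to $a$, and $\nu$ is Lipschitz. This is the tubular neighborhood theorem for the smooth family of orbits in $S_i$.
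- **Local transport.** For $a,b\in Y$ in one orbit with $|a-b|\le R$, there is a Lipschitz choice $\tau(a,b)\in G$ with $\tau(a,b)a=b$ and $\tau(a,a)=1$. To obtain it, invert $(a,\xi)\mapsto(a,\exp(\xi)a)$ near $\xi=0$, with $\xi$ orthogonal to the Lie algebra of the stabilizer of $a$.
- **Tube coordinates.** Each $x\in K$ near $Y$ has a unique nearest point $y\in F_i$, and $y\in S_i$. Let $v$ be the projection of $x-y$ onto $T_yK$. Then $x\mapsto(y,v)$ is an equivariant diffeomorphism onto a neighborhood of $Y$ in the normal bundle of $S_i$ in $K$, and $|v|\le|x-y|\le2|v|$.

*Proof of Proposition 1.* We prove the following by downward induction on $i$.

> $(\mathrm R_i)$ For every $\varepsilon>0$ there are $\delta>0$ and an equivariant Lipschitz $\rho:K\to K$ with this property. Let $A$ be compact and invariant, and let $f$ be continuous and invariant with $e_f<\delta$ on $\rho^{-1}(A)$. Then some invariant Lipschitz $f'$ has $e_{f'}<\varepsilon$ on $A$, and $e_{f'}=0$ on $\{x\in A:d(x,F_i)\ge\varepsilon\}$.

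Lipschitz approximation and averaging give $(\mathrm R_m)$, and $(\mathrm R_0)$ is the proposition.

Assume $(\mathrm R_i)$ and fix $\varepsilon$. Write $d_F=d(\cdot,F_{i-1})$ and $Y=\{y\in S_i:d_F(y)\ge\varepsilon/8\}$, a compact set. Choose $0<r\le\min(\varepsilon/40,R/20)$ so small that the tube coordinates cover the closed $4r$-neighborhood of $Y$ and all $(y,v)$ with $y\in Y$, $|v|\le2r$.

*Step 1: squeeze the tube.* Let $\psi:Y\to[0,1]$ be invariant and Lipschitz, equal to $0$ where $d_F\le\varepsilon/6$ and to $1$ where $d_F\ge\varepsilon/4$. For $0\le s\le r$, let $\lambda_s$ be piecewise linear with values $0,s,2r$ at $0,r,2r$. For $y\in Y$ and $|v|\le2r$, let $\rho_s$ rescale $v$ to length

$$(1-\psi(y))|v|+\psi(y)\lambda_s(|v|).$$

Elsewhere let $\rho_s$ be the identity. These maps are equivariant and Lipschitz, and they are bi-Lipschitz bijections for $s>0$. They move points by at most $8r$, and $\rho_s\to\rho_0$ uniformly.

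Take $\delta,\rho'$ from $(\mathrm R_i)$ with tolerance $r$, and put $\rho=\rho_0\circ\rho'$. Let $A,f$ be given, and write $A_\theta$ for the closed $\theta$-neighborhood of $A$ in $K$. The compact set $\rho(\{e_f\ge\delta\})$ misses $A$, so it misses $A_{2\theta}$ for some $\theta>0$. Apply $(\mathrm R_i)$ to $\rho_0^{-1}(A_{2\theta})$ to obtain $f_1$.

Choose $0<s\le\min(r,\theta/4)$ with $|\rho_s-\rho_0|\le\theta$. Then $\rho_s^{-1}(A_\theta)\subset\rho_0^{-1}(A_{2\theta})$. Extend $\rho_s$ to a Lipschitz map $\tilde\rho_s$ of $E$ that moves points by at most $8r$, and set

$$f_2=\tilde\rho_s\circ f_1\circ\rho_s^{-1},\qquad T=\{(y,v):d_F(y)\ge\varepsilon/4,\ |v|\le s\}.$$

On $A_\theta$ we have $e_{f_2}<17r$, and $e_{f_2}(x)=0$ whenever $x'=\rho_s^{-1}(x)$ has $d(x',F_i)\ge r$. This condition holds in two cases:

(a) $x\in T$ and $|v|=s$;

(b) $x\notin T$ and $d_F(x)\ge\varepsilon/2$.

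In case (a), the normal coordinate of $x'$ has length $r$. In case (b), suppose $d(x',F_i)<r$. A nearest point $y$ then has $d_F(y)\ge\varepsilon/2-9r\ge\varepsilon/4$. Thus $x'=(y,v')$ with $\psi(y)=1$ and $|v'|<r$, which forces $x\in T$.

*Step 2: fill the normal discs.* Let $D$ be the union of the normal discs of $T$ that meet $A$. It is compact, invariant, and contained in $A_\theta$. On $D$ we have $d(f_2(y,v),Gy)<19r$, so

$$u(y,v)=\nu(y,f_2(y,v))\in Gy$$

is an invariant Lipschitz map.

At a rim point $b=(y,v)$, $|v|=s$, case (a) gives $f_2(b)=gb$ for some $g$. The point $gy$ is nearest to $gb$ in $F_i$, and hence in $Gy$. In tube coordinates, therefore, $f_2(b)=(u(b),w(b))$, with $w$ invariant and Lipschitz.

Write $u_t=u(y,tv)$ for $0\le t\le1$. Choose $N$ such that $|u_t-u_{t'}|\le R$ for all rim points whenever $|t-t'|\le1/N$. With $t_l=1-l(1-t)/N$, set

$$\gamma_t(b)=\tau(u_{t_{N-1}},u_{t_N})\cdots\tau(u_{t_0},u_{t_1}).$$

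This is Lipschitz in $(t,b)$ and invariant in $b$. It satisfies $\gamma_1=1$ and $\gamma_tu_1=u_t$. Define

$$h(y,tv)=\big(u(y,tv),\ t\,\gamma_t(b)w(b)\big).$$

At $t=0$ this does not depend on the direction of $v$. On zero-dimensional discs put $h=u$.

The map $h$ is invariant and agrees with $f_2$ on the rim. It is orbit-valued because $h(y,tv)=\gamma_t(b)g\cdot(y,tv)$. It is Lipschitz: the increment of its second coordinate is at most a constant times $|t-t'|+t|b-b'|$, and

$$s|t-t'|\le|tv-t'v'|,\qquad t|v-v'|\le2|tv-t'v'|.$$

Finally, $|h-f_2|\le2s+19r\le21r$.

*Step 3: glue.* Let $\chi:K\to[0,1]$ be invariant and Lipschitz, equal to $0$ where $d_F\le\varepsilon/2$ and to $1$ where $d_F\ge\varepsilon$. Put $f'=f_2+\chi(h-f_2)$ on $A\cap T$, and $f'=f_2$ on $A\setminus T$.

To see that $f'$ is Lipschitz, it suffices to compare $x=(y,v)\in D$ with $x'\notin T$ when $\chi(x)>0$ and $|x-x'|<r$. Then $x'=(y',v')$ with $d_F(y')\ge\varepsilon/4$, so $|v'|>s$. Since $h-f_2$ vanishes on the rim,

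$$|(h-f_2)(x)|\lesssim s-|v|\le|v'-v|\lesssim|x-x'|.$$

On $A$ we have $e_{f'}\le21r<\varepsilon$. Where $d_F\ge\varepsilon$, either $f'=h$ or case (b) applies, so the error is zero. Extending $f'$ to $K$ proves $(\mathrm R_{i-1})$. □

*Proof of Corollary 1.* If the sum were below the $\delta$ of Proposition 1, the group average of $f$ would satisfy that proposition with $A=K$. □

### A.3 An equivariant filtration

**Lemma 1 (Self-indexing function).** *There are a smooth invariant $\phi:K\to\mathbb R$ with finitely many critical orbits and a smooth equivariant vector field $V$ with $V\phi<0$ off those orbits. Each critical orbit has an equivariant chart onto a neighborhood of the zero section in $\mathbb R^j\times(G\times_HW)$, with $G$ acting trivially on $\mathbb R^j$. In coordinates $(z,[g,w])$,*

$$\phi=c+|z|^2-|w|^2,\qquad V=(-z,w),\qquad c=\dim W.$$

We call $c$ the index. Note that $j+\dim G/H=n-c$.

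*Proof.* Mayer (1989, Satz 2.2) provides an invariant function with such charts, up to sign and with unspecified critical values; see also Hanke (2005, Lemmas 7, 10 and 11). An invariant partition of unity gives $V$. Small bumps that are constant near the critical orbits make the critical values distinct. It remains to sort these values by index.

Consider orbits $\alpha$ above $\beta$ on consecutive critical levels, with $c_\alpha\le c_\beta$. In a level just below $\alpha$, the trajectories leaving $\alpha$ form the set $\{z=0\}$. It has a product neighborhood $D^{j_\alpha}\times(G\times_{H_\alpha}S(W_\alpha))$. The trajectories converging to $\beta$ meet this level in a copy of $S^{j_\beta-1}\times G/H_\beta$.

If that copy meets the neighborhood, then $H_\beta$ is conjugate into $H_\alpha$, and so $j_\beta\le j_\alpha$. On the copy, the invariant coordinate $z$ factors smoothly through an open subset of $S^{j_\beta-1}$. Its values therefore form a null set. A compactly supported isotopy of $D^{j_\alpha}$ taking an omitted value to $0$ separates the two families equivariantly.

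We now use two constructions from Milnor (1965, §4). The first inserts an isotopy of a regular level into the flow by altering $V$ in a collar. This removes all connecting trajectories. The second applies when none remain. It gives the two levels arbitrary values within their slab, keeps $V\phi<0$, and changes $\phi$ only by constants near the critical sets. It replaces $\phi$ by a function of $(\phi,\mu)$, where $\mu$ is constant on trajectories and equals $0$ and $1$ near the two families.

Both constructions are equivariant here, since the isotopy is equivariant and $\mu$ can be averaged. They also apply when a level contains several orbits. Finitely many swaps and mergers sort the levels by index. Composing with an increasing diffeomorphism of $\mathbb R$ that is a translation near each critical value finishes the proof. □

Put $K_c=\{\phi\le c+\frac12\}$, so that $K_{-1}=\emptyset$ and $K_n=K$. Fix a small $r>0$ such that the chart regions $\{|z|,|w|\le10r\}$ exist and are disjoint. Every trajectory converges to a critical orbit in each time direction. Compactness therefore gives two facts, in which the discs are those of the index-$c$ charts.

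- **(Down)** A compact subset of $\{\phi\le c+r^2\}$ that misses the discs $\{w=0,|z|\le r\}$ flows into $K_{c-1}$ in a uniform time.
- **(Up)** A compact subset of $\{\phi\ge c-r^2\}$ that misses the discs $\{z=0,|w|\le r\}$ flows backward out of $K_c$ in a uniform time.

For compact $B$, let $h^a(B)$ be the infimum of $\sum r_i^a$ over finite covers by open balls of radii $r_i\le1$. A fixed Lipschitz map multiplies $h^a$ by at most a constant. For $a>0$, $\dim_{\mathcal H}B<a$ implies $h^a(B)=0$.

**Lemma 2 (Pushing off small sets).** *For $0\le k\le n$ there is $\beta>0$ with this property. If $B\subset K$ is compact and invariant with $h^{n-k}(B)<\beta$, then some equivariant bi-Lipschitz homeomorphism $\Psi$ of $K$ has $\Psi(B)\cap K_k=\emptyset$.*

*Proof.* Put $a=n-k$ and let $0\le c\le k$. Suppose $B$ misses $K_{c-1}$ and $h^a(B)<\beta$, with $\beta$ sufficiently small. We move $B$ off $K_c$ and keep its content $\lesssim\beta$, with constants independent of $B$ and $\beta$. Iterating over $c=0,\dots,k$ proves the lemma.

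After flowing backward for a fixed time, $B\subset\{\phi\ge c-r^2\}$, and $B$ has a cover with $\sum r_i^a\lesssim\beta$. Work in each index-$c$ chart separately. On $B_0=B\cap\{|z|\le5r\}$ we have $|w|<6r$.

By invariance, the projection of $B_0$ to $\mathbb R^j\times G/H$ has the form $Z\times G/H$. This target has dimension $n-c\ge a$, so the Lebesgue measure of $Z$ is $\lesssim\sum r_i^{n-c}\lesssim\beta$. If $j=0$, this forces $B_0=\emptyset$ for small $\beta$, and the chart needs no change. If $j\ge1$, then $Z$ fills less than half of $\{|z|\le r\}$.

For each covering ball that meets $B_0$, let $z_i$ be the coordinate of a point of the intersection. The kernel $|z|^{1-j}$ is locally integrable on $\mathbb R^j$. Averaging thus gives $\zeta\notin Z$ with $|\zeta|\le r$ and

$$\sum_i r_i^a\,|z_i-\zeta|^{1-j}\lesssim\beta.\tag{A.1}$$

Push $B_0$ radially from $\zeta$, keeping $[g,w]$ fixed. Replace $s=|z-\zeta|$ by $2r+s/2$ when $s\le4r$, and leave larger $s$ unchanged. This is the restriction to $B$ of an equivariant bi-Lipschitz homeomorphism. To construct it, make the profile linear from $0$ on a small ball about $\zeta$ that misses $Z$, and interpolate the profile to the identity for $6r\le|w|\le7r$.

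On the part of $B_0$ in the $i$-th ball, the new radius and $[g,w]$ vary by $O(r_i)$. The direction from $\zeta$ varies by $O(r_i/|z_i-\zeta|)$. The image is therefore covered by $O(|z_i-\zeta|^{1-j})$ balls of radius $r_i$. By (A.1), the new content is $\lesssim\beta$.

The new radius exceeds $2r\ge2|\zeta|$. Hence the push does not decrease $|z|$, and it leaves $|z|>r$. The pushed set lies in the fixed compact set

$$\{\phi\ge c-r^2\}\setminus\bigcup\{|z|<r,\ |w|<6r\},$$

where the union is over index-$c$ charts. By (Up), a fixed further flow time moves it off $K_c$. □

### A.4 The compact-group population rate

*Proof of Theorem 1.* If $\kappa=\infty$, apply Proposition 1 with $A=K$. Otherwise, let $k$ be least such that $K_k$ has no continuous canonicalizer. We have $k\ge1$, because $K_0$ flows into the index-zero charts, where $(z,gH)\mapsto(z,H)$ is a canonicalizer.

*Step 1: $\kappa=k$.* Let $\Phi_t$ be the flow of $V$, and let $\Sigma_*$ be the closed invariant set of points that never reach $K_{k-1}$. It is a countable union of flow images of the submanifolds $\{w=0\}$ in charts of index at least $k$. Thus $\dim_{\mathcal H}\Sigma_*\le n-k$.

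Off $\Sigma_*$, the entrance time $T(x)\ge0$ into $K_{k-1}$ is continuous and invariant. If $C$ is a continuous canonicalizer on $K_{k-1}$, then $\Phi_{-T(x)}C(\Phi_{T(x)}x)$ is one on $K\setminus\Sigma_*$. So $\Sigma_*$ is a cut.

Conversely, every cut $\Sigma$ has $h^{n-k}(\Sigma)\ge\beta$. Otherwise Lemma 2 and conjugation would give a canonicalizer on $K_k$. Hence $\kappa=k$, and $\Sigma_*$ attains the infimum.

*Step 2: the lower bound.* Take $\delta\le1$ and $\rho$ from Proposition 1. Let $f$ be invariant and $L$-Lipschitz, and put $B=\{e_f\ge\delta\}$.

If $h^{n-k}(\rho(B))<\beta$, Lemma 2 gives a set $A=\Psi^{-1}(K_k)$ disjoint from $\rho(B)$. Then $e_f<\delta$ on $\rho^{-1}(A)$. Proposition 1 gives a canonicalizer on $A$, and hence on $K_k$, which is impossible. Therefore $h^{n-k}(B)\gtrsim1$, uniformly in $f$ and $L$.

Put $t=\delta/(2L+2)$. A maximal $t$-separated subset of $B$ has $\gtrsim t^{k-n}$ points. The balls of radius $t/2$ about them are disjoint, and each has probability $\gtrsim t^n$. Since $e_f$ is $(L+1)$-Lipschitz, $e_f\ge\delta/2$ on these balls. This proves part 1, with threshold $\delta/2$.

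*Step 3: a Lipschitz starting map.* We have $h^{n-k+1}(\rho(\Sigma_*))=0$. Lemma 2, applied with $k-1$, gives $A=\Psi^{-1}(K_{k-1})$ disjoint from $\rho(\Sigma_*)$. The compact set $\rho^{-1}(A)$ then has a continuous canonicalizer. Extension, Proposition 1 and conjugation by $\Psi$ give a Lipschitz canonicalizer on $K_{k-1}$.

*Step 4: extension across the handles.* Fix $q=k+\frac12$ and $0<t\le r/2$. For an invariant Lipschitz $f:K\to\operatorname{conv}K$, put

$$J(f;U)=\int_U\big(t^q|Df|^q+\mathbf 1_{\{e_f>0\}}\big).$$

For $c=k,\dots,n$ we construct such an $f$ with $J(f;K_c)\lesssim t^k$, with constants independent of $t$.

Set $U=\{\phi\le c+r^2\}$. Let $U^-$ be $U$ with the regions $\{|z|<3r,|w|<r\}$ of the index-$c$ charts removed. Fixed flow times carry $K_c$ into $U$ and, by (Down), $U^-$ into $K_{c-1}$. Conjugation by these flows changes $J$ by at most a constant factor. It therefore suffices to pass from a map $f$ controlled on $U^-$ to one controlled on $U$.

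In each index-$c$ chart, choose a Lipschitz $m:[0,1]\times E\to E$ with $m(1,a)=a$ and

$$m\big(\lambda,(z,[g,w])\big)=(z,[g,\lambda w])\qquad(|z|\le3r,\ |w|\le2r).$$

It exists because the prescribed values of $m(\lambda,a)-a$ are Lipschitz and are $O(1-\lambda)$.

For $s\in(r,2r)$ and $x=(z,[g,w])\in U$ with $0<|w|\le s$, let $x^s=(z,[g,sw/|w|])$. Here $|z|<3r$ and $\phi(x^s)\le\phi(x)$. So $x^s$ lies in the slice $\Gamma_s=U\cap\{|w|=s\}\subset U^-$.

Let $\chi$ be a 1-Lipschitz cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. On $U\cap\{|w|\le s\}$, replace $f$ by

$$f'(x)=\chi(|w|/t)\;m\big(|w|/s,\ f(x^s)\big),$$

with value $0$ at $w=0$. The result is invariant and Lipschitz on $U$. If $|w|\ge2t$ and $f(x^s)=g'x^s$, then $f'(x)=g'x$.

The derivative of $f'$ vanishes for $|w|<t$. For almost every $s$, it is $\lesssim(1+|Df(x^s)|)/|w|$ almost everywhere in $t<|w|<s$. Polar coordinates in $W$ bound the contribution of the modified region to $J$ by a constant times

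$$t^c+\mathcal H^{n-1}(\Gamma_s\cap\{e_f>0\})+t^q\int_t^{s}\lambda^{c-1-q}\,d\lambda\int_{\Gamma_s}(1+|Df|^q).\tag{A.2}$$

For $c=k$, the map $f$ comes from Step 3. It is exact on $U^-$ and independent of $t$, so (A.2) is $\lesssim t^k+t^qt^{k-q}$.

For $c>k$, we have $c-1-q\ge-\frac12$, so the $\lambda$-integral is bounded. Fubini's theorem gives an $s$ with

$$\int_{\Gamma_s}\big(t^q|Df|^q+\mathbf 1_{\{e_f>0\}}\big)\lesssim J(f;U^-)\lesssim t^k.$$

Again (A.2) is $\lesssim t^k$. Extending to $K$ and projecting onto $\operatorname{conv}K$ completes the induction.

*Step 5: truncation.* We now have $J(f;K)\lesssim t^k$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|Df|$ on $K$, which is invariant. We use the standard inequalities

$$|f(x)-f(y)|\lesssim|x-y|\,(1+\mathcal M(x)+\mathcal M(y)),\qquad \int\mathcal M^q\lesssim\int|Df|^q,$$

the second valid because $q>1$. They show that $f$ is $O(1/t)$-Lipschitz on $\{\mathcal M\le1/t\}$, whose complement has volume $\lesssim t^k$.

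Extend $f$ from that set as in A.1. The result is invariant, $O(1/t)$-Lipschitz, and exact outside a set of volume $\lesssim t^k$. Taking $t$ to be a large constant times $1/L$ proves part 2. □

### A.5 The sharp finite-group constant

We use BV compactness, the coarea formula, the relative isoperimetric inequality, and the structure theorem for finite-perimeter partitions (Ambrosio et al., 2000, Chapters 3–4). The last says that, up to an $\mathcal H^{n-1}$-null set, $J_C$ lies in countably many $C^1$ hypersurfaces. At almost every point of $J_C$, the partition blows up to two phases separated by the tangent plane.

*Proof of Theorem 2.* We prove the lower bound for intrinsic Lipschitz constants and the upper bound for ambient ones. This covers both conventions. All maps may be taken with values in $\operatorname{conv}K$.

*Lower bound.* We first check that $\sigma_x(a,gx)$ is Lipschitz in $x$, uniformly for $a\in\operatorname{conv}K$. Let $\Delta>0$ be the least distance between distinct points of an orbit. Let $b$ be a Lipschitz bump supported in $\{|a|<\Delta/2\}$ with $b(0)=1$. The map

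$$\Theta(a)=a+\sum_g b(a-gx)\,g(x'-x)$$

sends each $gx$ to $gx'$ and moves points by $O(|x-x'|)$. Its Lipschitz constant is $1+O(|x-x'|)$, so it increases path lengths and distances to the orbit by at most that factor. The claim follows.

Now take invariant $L_i$-Lipschitz maps $f_i$ with $L_i\to\infty$ and $L_i\,\mathbb E\,e_{f_i}\to\Lambda_0<\infty$. The functions $u_{i,g}(x)=\sigma_x(f_i(x),gx)$ satisfy

$$|\nabla u_{i,g}|\le a_0+L_ie_{f_i}$$

almost everywhere, for a fixed $a_0$. Pass to a subsequence along which $e_{f_i}\to0$ and $u_{i,g}\to u_g\in BV$ almost everywhere, and $L_ie_{f_i}\mathcal H^n\rightharpoonup\mu$. Then $|Du_g|\le a_0\mathcal H^n+\mu$.

For almost every $x$, each limit point of $f_i(x)$ is some $gx$ with $u_g(x)=0$. This $g$ is unique, since $u_g+u_{g'}\ge\Delta^2/4$ for $g\ne g'$. Thus $f_i$ converges almost everywhere to an invariant orbit-valued map $C$, and $u_g=\sigma_x(C(x),gx)$. We have $A_g=\{u_g<s\}$ for every $0<s<\Delta^2/4$, so the coarea formula shows that $C$ is a selector.

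On the part of $J_C$ where $C^-=gx$, the jump of $u_g$ is $\sigma_x(C^+,C^-)$. Since $\mathcal H^n(J_C)=0$, it follows that $\mu\ge\sigma_x(C^+,C^-)\mathcal H^{n-1}|_{J_C}$. Integrating $p$ gives $\Lambda_0\ge\Lambda(C)$.

*Upper bound.* Selectors exist: cover $K/G$ by finitely many small coordinate balls and lift over their successive differences. Fix a selector $C$ and $0<\varepsilon<\frac12$.

By the structure theorem, Egorov's theorem and inner regularity, there are finitely many compact $J_l\subset J_C$ with the following properties.

- The sets $gJ_l$ are pairwise disjoint, and their union $J'$ has $\mathcal H^{n-1}(J_C\setminus J')<\varepsilon$.
- Near $J_l$ there is a $C^1$ function $s_l$ that vanishes on $J_l$ and has $1-\varepsilon\le|\nabla s_l|\le1$.
- There are $g_l^\pm\in G$ such that $C(x)=g_l^\pm x$ on $\{\pm s_l>0\}$, apart from volume $o(r^n)$ in each ball $B(x_0,r)$, uniformly in $x_0\in J_l$.
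- One chain of distinct group elements attains the minimum in (1) between $g_l^-x$ and $g_l^+x$ for all $x\in J_l$.

Put $D=\operatorname{diam}K$ and $\ell=|G|D$. Let $\gamma_l(x,s)$ traverse the polygon of that chain at unit speed, starting from $g_l^-x$ at $s=0$, and let it be constant before and after. It is Lipschitz in $x$ and equals $g_l^+x$ for $s\ge\ell$. Bounding the distance to $Gx$ by the distance to the nearer endpoint of each edge gives

$$\int_{\mathbb R}d(\gamma_l(x,s),Gx)\,ds\le\sigma_x(C^+,C^-)\qquad(x\in J_l).\tag{A.3}$$

Put $R=4\ell+8D$ and $\theta=8^{-n-1}$. For small $t$, define $f$ on two invariant sets, using intrinsic balls.

- **Layer:** the $2Rt$-neighborhood of $J'$. Set $f(x)=\gamma_l(x,s_l(x)/t)$ near $J_l$, and extend by invariance.
- **Bulk:** the points $x$ outside the layer for which some $A_g$ fills more than a fraction $1-\theta$ of $B(x,Rt)$. Set $f(x)=gx$.

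At any remaining point, $B(x,Rt)$ misses $J'$. By the relative isoperimetric inequality, it contains jump area $\gtrsim t^{n-1}$. A maximal disjoint family of these balls shows that the remainder has volume $\lesssim\varepsilon t$, with a constant independent of $\varepsilon$.

We claim that $f$ is $(1+o(1))/t$-Lipschitz as $t\to0$. Only pairs with $|x-y|<Dt$ need checking, and for them intrinsic and ambient distances agree up to a factor $1+o(1)$. Two layer points lie near the same piece, where $|\nabla s_l|\le1$ gives the bound. Two bulk points have the same label, because their balls overlap in a fraction greater than $2\theta$.

Finally, let $x$ be a layer point near $J_l$ and let $y$ be a bulk point. Up to volume $o(t^n)$, the phase in $B(y,Rt)$ is given by the sign of $s_l$. If $|s_l(y)|\le Rt/4$, each sign would occupy a fraction greater than $2\theta$, which is impossible in the bulk. Hence $|s_l(y)|>Rt/4$, and the label $g$ of $y$ is the corresponding $g_l^\pm$. Then $s_l(x)$ has the same sign and $|s_l(x)|\ge\ell t$. So $f(x)=gx$ and $f(y)=gy$, which proves the claim.

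Extend $f$ as in A.1. The bulk has no error, and the remainder contributes $O(\varepsilon t)$. In the layer, apply the coarea formula to $s_l$. The neighborhoods of the compact set $J_l$ in $\{s_l=0\}$ decrease to $J_l$, so (A.3) and continuity of $p$ give

$$\limsup_{t\to0}t^{-1}\,\mathbb E\,e_f\le\frac{\Lambda(C)}{1-\varepsilon}+O(\varepsilon).$$

Letting $\varepsilon\to0$ gives $\limsup L\eta_P(L)\le\Lambda(C)$. Together with the lower bound, this proves that the limit exists and the minimum is attained. □

### A.6 Concrete actions

**Lemma 3 (Test bundles).** *Let $K$ be closed and smooth, and let $K'\subset K$ be an open invariant set with one orbit type. Suppose a map from a closed $b$-manifold to $K'/G$ pulls $K'\to K'/G$ back to a bundle with no section. Then $\kappa\le b$.*

*Proof.* Clearly $\kappa<\infty$. The image of $\Sigma_*\cap K'$ in $K'/G$ is a countable union of submanifolds of codimension at least $\kappa$. If $b<\kappa$, transversality homotopes the map off this set. The pullback, whose isomorphism class is unchanged, then has a section. □

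*Proof of Proposition 2.* (1) By A.1, we may take $K$ smooth. Suppose $2\le\kappa<\infty$. The canonicalizer on $K\setminus\Sigma_*$ is a continuous selection from finitely many isometries, so it does not increase path lengths. Paths between points of $K\setminus\Sigma_*$ can be $C^1$-perturbed off $\Sigma_*$. The canonicalizer is therefore 1-Lipschitz for the intrinsic distance of $K$. It extends from this dense set to $K$, contradicting $\kappa<\infty$.

(2) Write the matrices as $ab^\top$ with $a\in S^{d-1}$ and $b\in S^{N-1}$. A canonicalizer has the form $\alpha(b)b^\top$, with $\alpha$ an odd map into $S^{d-1}$. Normalizing the first $d$ coordinates of $b$ gives a cut of codimension $d$. By the Borsuk–Ulam theorem there is no section over $\mathbb{RP}^d\subset\mathbb{RP}^{N-1}$. Lemma 3 gives $\kappa=d$.

(3) View $SU(2)$ as the unit quaternions, and let $U(1)$ act on $S^4\subset\mathbb H\oplus\mathbb R$ by left multiplication on $\mathbb H$. Embed $K=SU(2)\times_{U(1)}S^4$ equivariantly. It has dimension six, and its quotient has dimension three. The action is free off the two polar orbits, which have dimension two. On the free part,

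$$[g,(w,s)]\mapsto[\bar w/|w|,(w,s)]$$

is a continuous canonicalizer.

A continuous canonicalizer near a polar orbit would project into a small disc of $SU(2)/U(1)$. A local section of $SU(2)$ over that disc would turn it into a $U(1)$-canonicalizer near $0\in\mathbb H$. That would give a section of the Hopf bundle. Hence every cut contains the polar orbits, and $\kappa=6-2=4$. □

*Proof of Corollary 2.* Consider the sphere first. For permutations, Dym et al. (2024) show that $E$ has no continuous canonicalizer when $d,N\ge2$. Neither does the sphere, since one would extend homogeneously. Proposition 2(1) gives $\kappa=1$.

For $O(d)$, normalize the matrices with rows $e_1,\dots,e_{d-1},\cos\theta\,e_d+\sin\theta\,e_{d+1}$, where $0\le\theta\le\pi$. They form a loop of free orbits, and the two end matrices differ by a reflection. A section over this loop would give a path in $O(d)$ along which the determinant changes sign. Lemma 3 gives $\kappa=1$.

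For $SO(d)$ and $SU(d)$, apply Gram–Schmidt to the first $d-1$ columns and complete the result to a group element. Its inverse canonicalizes the input. This fails only where those columns are dependent, a set of real codimension two for $SO(d)$ and four for $SU(d)$.

For the reverse inequalities, take $\operatorname{diag}(I_{d-2},Z)$ with $Z$ a unit-norm $2\times2$ matrix, pad with zero columns, and normalize. These points have rank at least $d-1$, so their stabilizers are trivial. They give the Hopf bundles $S^3\to S^2$ and $S^7\to S^4$, with structure groups extended to $SO(d)$ and $SU(d)$. The clutching maps generate the nonzero groups $\pi_1SO(d)$ and $\pi_3SU(d)$. Lemma 3 gives $\kappa=2$ and $\kappa=4$.

Finally, an invariant $L$-Lipschitz map from the unit sphere to the unit ball extends homogeneously to $E$ with Lipschitz constant at most $2L+1$. Its Gaussian error is $\mathbb E|X|$ times its spherical error. Conversely, if $f$ is invariant and $L$-Lipschitz on $E$, then so is $u\mapsto f(ru)/r$ on the sphere, with error $e_f(ru)/r$. Integrating over $r$ gives the matching Gaussian lower bound. □
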